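# Near-Optimality of Thompson Sampling on Networks: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares Gaussian process Thompson sampling with the Bayes-optimal policy for maximizing a noisily observed function on a network. The network is a compact metric graph, and the prior is a Whittle–Matérn field with smoothness parameter $\alpha>1/4$. For $\alpha\le 1/2$, we prove that the Bayesian cumulative regret of unmodified Thompson sampling is within a polylogarithmic factor of the smallest regret attainable by any policy. This holds for every network, horizon and noise level, with no additive error. The threshold is sharp: for every $\alpha>1/2$, there are networks on which Thompson sampling loses a power of the horizon, even at a fixed signal-to-noise ratio. The upper bound rests on a maximum principle for kriging weights, which limits how much one sequence of queries can reveal about another. A version of the bound also holds for finite element priors and for Matérn priors on weighted graphs.

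## 1 Introduction

This paper asks how much is lost by using Thompson sampling, in place of the best possible policy, to optimize an expensive function on a network. Once a Gaussian process (GP) prior is fixed, minimizing expected regret is a dynamic program over posterior distributions. That program is out of computational reach, so simple acquisition rules are used instead. Li, Sanz-Alonso and Yang [1] brought two such rules to metric graphs, using the Whittle–Matérn priors of [2]. One of them is GP Thompson sampling (GP-TS).

The bounds in [1] are rates in the horizon $T$, with constants that depend on the graph. They do not show whether an algorithm makes good use of a particular network. This matters most when the network is large compared with the budget. The attainable regret then depends on the whole geometry, and the natural benchmark is the Bayes-optimal regret $R_T^*$ for the network at hand.

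We determine exactly when GP-TS meets this benchmark on all networks. For the prior defined by $(\kappa^2-\Delta)^\alpha(\tau f)=\mathcal W$ on a graph $\Gamma$ with edge set $\mathcal E$ and total length $|\Gamma|$, we prove that

$$R_T^{\rm TS}\le C_\alpha\log^9(\Lambda T)\,R_T^*,\qquad \Lambda:=2+|\mathcal E|+\kappa|\Gamma|,$$

whenever $1/4<\alpha\le1/2$. For $\alpha>1/2$, no power of the logarithm suffices.

The threshold has a simple explanation. GP-TS only queries plausible maximizers, so it fails if a poor location displays an amplified copy of the differences between good ones. For $\alpha\le1/2$, a maximum principle rules out such amplification. For $\alpha>1/2$, a network can be built to produce it.

### 1.1 Related Work

Standard regret bounds are stated through the maximum information gain $\gamma_T$ [3, 4]. The order $\sqrt{T\gamma_T}$ is essentially minimax over a ball of the reproducing kernel Hilbert space [5], but it can be far from the Bayes-optimal regret. For Brownian motion it is $T^{3/4}$, while the optimum is $T^{1/2}$ up to logarithms [6]. Nearly sharp Bayesian rates are also known for sufficiently smooth kernels on a fixed Euclidean domain [7, 8, 9]. These works match an explicit upper rate with an explicit lower rate. Our argument never computes $R_T^*$, which is why it applies to every network.

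Golovin and Krause [10] noted the lack of approximation guarantees for Bayesian optimization, and [11] gives guarantees on the best value found in large domains. The closest result to ours is due to Sellke and Valiant [12]. Settling a conjecture of Guha and Munagala [13], they show that with independent arms Thompson sampling makes at most twice as many suboptimal selections, in expectation, as any other policy. We treat regret rather than the number of mistakes, and a continuum of correlated actions. We know of no published comparison of this kind for GP-TS with noisy observations.

Russo and Van Roy [14] showed that Thompson sampling can overlook informative suboptimal actions. Our counterexample realizes their mechanism with a centered Whittle–Matérn prior.

Several of our tools are classical. We use conditioning by kriging [15] and a Gaussian perturbation argument of the kind used to study near-maximizers in [16]. The maximum principle comes from the theory of Dirichlet forms [17], and related positivity properties were used for active learning in [18]. The dyadic argument in Lemma A.4 is the one that bounds the triangular truncation of a matrix [19].

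### 1.2 Outline and Main Contributions

- Section 2 describes the setting. Theorem 2.4 shows that GP-TS is nearly Bayes-optimal on every network when $\alpha\le1/2$.
- Section 3 treats finite element priors on arbitrary meshes (Theorem 3.1).
- Section 4 shows that the guarantee fails for every $\alpha>1/2$ (Theorem 4.2).
- Section 5 discusses limitations and open questions.
- Appendix A proves a general theorem for kernels satisfying the maximum principle. Its main step is a deterministic comparison of two query sequences (Lemmas A.4 and A.5). Appendix B proves the lemmas about Whittle–Matérn fields.

### 1.3 Notation

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$. The constant is universal in Section 3 and Appendix A. It may depend on $\alpha$ in Appendix B, and on $\alpha$ and the noise variance in Section 4. The norm and inner product of $L^2(\Gamma)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $a_+=\max(a,0)$.

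## 2 Thompson Sampling on Metric Graphs

### 2.1 Problem Statement

Let $\Gamma$ be a connected compact metric graph with shortest-path distance $d$. Loops and multiple edges are allowed. The objective $f$ is a centered GP on $\Gamma$ with continuous paths and known kernel $k$. In round $t$, a policy chooses $x_t\in\Gamma$ using the previous data $\mathcal D_{t-1}$ and its own randomness. It then observes

$$y_t=f(x_t)+\varepsilon_t,$$

where the $\varepsilon_t$ are independent $\mathcal N(0,\lambda)$ variables and $\lambda>0$. With $f^*=\max f$, define

$$R_T(\pi)=\mathbb E\sum_{t=1}^T\big(f^*-f(x_t)\big),\qquad R_T^*=\inf_\pi R_T(\pi).$$

The infimum is over all policies, which may depend on $\Gamma$, $k$, $\lambda$ and $T$.

Let $s(x,x')$ be the standard deviation of $f(x)-f(x')$, and let $D=\max s$. The first query is independent of $f$, and $\mathbb E\max\{f(x),f(x')\}=s(x,x')/\sqrt{2\pi}$. Hence

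$$R_T^*\ge\mathbb Ef^*\ge D/\sqrt{2\pi}.\tag{2.1}$$

### 2.2 Gaussian Process Thompson Sampling

Given $\mathcal D_t$, the objective is a GP with mean $\mu_t$ and kernel $k_t$. These are given by the usual regression formulas, also for adaptive queries. We write $\sigma_t(x)$ and $s_t(x,x')$ for the posterior standard deviations of $f(x)$ and $f(x)-f(x')$.

**Algorithm 2.1 (GP-TS).** For $t=1,\dots,T$:

1. Draw $f_t\sim\mathcal{GP}(\mu_{t-1},k_{t-1})$.
2. Choose a maximizer $x_t$ of $f_t$.
3. Observe $y_t$ and update the posterior.

This is the algorithm of [1] without variance inflation. We denote its regret by $R_T^{\rm TS}$. Our upper bounds allow inexact maximization in step 2, provided that

$$\mathbb E[\max f_t-f_t(x_t)]\le D/T.\tag{2.2}$$

### 2.3 Choice of Kernel and the Maximum Principle

Let $\Delta$ be the Laplacian on $\Gamma$ with Kirchhoff vertex conditions. Let $(\nu_i,\psi_i)$ be orthonormal eigenpairs of $-\Delta$, and put $\mathcal L=\kappa^2-\Delta$. For $\kappa,\tau>0$ and $\alpha>1/4$, the Whittle–Matérn field is $f=\tau^{-1}\mathcal L^{-\alpha}\mathcal W$, where $\mathcal W$ is white noise. It has continuous paths [2] and kernel

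$$k(x,x')=\tau^{-2}\sum_i(\kappa^2+\nu_i)^{-2\alpha}\psi_i(x)\psi_i(x').\tag{2.3}$$

**Definition 2.1.** A strictly positive definite kernel satisfies the *maximum principle* if the following holds. Take finitely many observations $y_i=f(z_i)+\varepsilon_i$ with independent centered Gaussian errors of arbitrary variances. Noiseless observations are allowed at distinct points. Then, for every $x$,

$$\mathbb E[f(x)\mid y]=\sum_iw_iy_i\qquad\text{with }w_i\ge0\text{ and }\sum_iw_i\le1.$$

Posterior kernels given noisy data inherit this property, because their weights form a subvector of the joint weights. Taking a single noiseless observation gives

$$0\le k(x,z)\le k(z,z).\tag{2.4}$$

We need only two facts about (2.3). Both are proved in Appendix B.

**Lemma 2.2.** *For $1/4<\alpha\le1/2$, the kernel (2.3) satisfies the maximum principle.*

**Lemma 2.3.** *For $1/4<\alpha\le1/2$ and $T\ge1$, there are a finite set $Z\subset\Gamma$ with $\log|Z|\le C_\alpha\log(\Lambda T)$ and a measurable map $x\mapsto[x]\in Z$ such that*

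$$\mathbb E\sup_x|f(x)-f([x])|\le D/T.\tag{2.5}$$

Each $f_t$ has the same marginal law as $f$. Maximizing it over $Z$ therefore satisfies (2.2).

### 2.4 Regret Bounds

**Theorem 2.4.** *Let $1/4<\alpha\le1/2$. There is a constant $C_\alpha$ such that, for every connected compact metric graph, all $\kappa,\tau,\lambda>0$ and all $T\ge1$, GP-TS with the prior (2.3) satisfies*

$$R_T^{\rm TS}\le C_\alpha\log^9(\Lambda T)\,R_T^*.$$

*Proof.* Apply Theorem A.1. Its hypotheses hold by Lemmas 2.2 and 2.3, with $L\le C_\alpha\log(\Lambda T)$. Since $\Gamma$ is connected, the bound (A.2) applies. ∎

*Remark 2.5.* The theorem makes no assumption on degrees, cycles or edge lengths, and $T$ may be much smaller than the number of edges. It also gives a lower bound for all policies: simulating GP-TS on a network determines $R_T^*$ up to the stated factor.

## 3 Thompson Sampling with Finite Element Priors

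Take a mesh with $N_h\ge2$ nodes, stiffness matrix $G$ and lumped mass matrix $\widetilde C$, as in [1, Section 3]. The associated prior on the nodes is centered Gaussian with precision matrix

$$Q=\tau^2\,\widetilde C\,(\kappa^2I+\widetilde C^{-1}G)^{2\alpha}.\tag{3.1}$$

We use only that $\widetilde C$ is positive and diagonal and that $G$ is a weighted graph Laplacian. Thus (3.1) also covers graph Matérn priors [20]. In this section, $f$ is drawn from (3.1), and queries and regret refer to the nodes.

**Theorem 3.1.** *For $0<\alpha\le1/2$, every mesh, all $\kappa,\tau,\lambda>0$ and all $T\ge1$,*

$$R_T^{\rm TS}\lesssim\log^9(N_hT)\,\big(R_T^*+\sqrt{\lambda T}\big).$$

*Proof.* The matrix $-\widetilde C^{-1}G$ generates a Markov chain that is reversible with respect to the diagonal of $\widetilde C$. The proof of Lemma 2.2, with integrals replaced by sums, shows that $Q^{-1}$ satisfies the maximum principle. Apply (A.1) with $Z$ equal to the set of nodes. ∎

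The term $\sqrt{\lambda T}$ depends on neither the network nor the mesh.

## 4 Suboptimality for Smoother Kernels

### 4.1 Construction of the Network

Fix $\theta=10^{-4}$ and a large integer $n$. A *flower of mass $m$* is a bouquet of short, equal loops with total length $m$. The network is built in three steps.

1. Take $n$ vertices $j$, called *levers*, and $\lceil n^\theta\rceil$ vertices $o$, called *summits*. Join every summit to every lever by a *link* of length $a$.
2. On the link $(o,j)$, at distance $a/n$ from $o$, attach a pendant edge, called a *stem*. Its free end is the *tip* $(o,j)$.
3. Attach a flower at every lever, summit and tip.

For a lever or summit $v$, let $\varphi_v$ be the continuous function that equals 1 at $v$, vanishes at the other levers and summits, is linear on links, and is constant on stems and flowers. Let $\varphi_{oj}$ equal 1 on the flower at the tip $(o,j)$, decrease linearly to 0 along its stem, and vanish elsewhere. The following lemma is proved in Appendix B.

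**Lemma 4.1.** *Let $\alpha>1/2$, $\kappa=1$ and $n$ be large. The lengths, the masses and $\tau$ can be chosen so that $\log\Lambda\le C_\alpha\log n$ and the Whittle–Matérn field is $f=F+e$, where*

$$F=\sum_v\xi_v\varphi_v+\frac{\sqrt{24}}n\sum_{o,j}\zeta_{oj}\varphi_{oj},\qquad\mathbb E\|e\|_\infty\le n^{-10}.$$

*The coefficients are independent centered Gaussians. The $\xi_j$ and $\zeta_{oj}$ have variance 1, and the $\xi_o$ have variance $18/\theta$.*

The value of $F$ at a tip is

$$F_{oj}=\Big(1-\frac1n\Big)\xi_o+\frac{X_{oj}}n,\qquad X_{oj}:=\xi_j+\sqrt{24}\,\zeta_{oj}\sim\mathcal N(0,25).$$

On the link and stem $(o,j)$, every value of $F$ is a convex combination of $\xi_o$, $\xi_j$ and $F_{oj}$. The lever $j$ displays the component $\xi_j/n$ of its tips amplified $n$ times, but it is almost never a maximizer.

### 4.2 Regret Bounds

**Theorem 4.2.** *Fix $\alpha>1/2$ and $\lambda>0$. There is a sequence of networks, with Whittle–Matérn priors satisfying $\max_xk(x,x)\le1$ and horizons $T\to\infty$, such that $\log\Lambda\le C_\alpha\log T$ and Algorithm 2.1 satisfies*

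$$R_T^{\rm TS}\ge T^{1/5000}\,R_T^*.$$

*Proof.* The field of Lemma 4.1 has variance bounded by an absolute constant. Dividing it by a constant is equivalent to changing $\lambda$. We may therefore work with that field and an arbitrary fixed $\lambda$.

Put $q=\sqrt{\log n}$ and $T=\lceil n^{3-10\theta}\rceil$, and let $o^*$ maximize $\xi_o$. Gaussian tail bounds and Markov's inequality show that the event

$$\mathcal A=\Big\{\max_j|\xi_j|\le4q,\quad\max_{o,j}|\zeta_{oj}|\le4q,\quad\xi_{o^*}\ge5q,\quad\|e\|_\infty\le n^{-4}\Big\}$$

has $\mathbb P(\mathcal A^c)\lesssim n^{-6}$. Also $\mathbb E\|f\|_\infty^2\lesssim q^2$.

*Step 1: a policy with small regret.* Query every lever $\lceil\lambda\rceil$ times, at a cost $\lesssim nq$. Keep the levers whose average observation is at least $q/10$. Apart from $e(j)$, this average is a centered Gaussian with variance at most 2. The expected number of levers kept is thus $\lesssim n^{1-1/400}$.

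Fix a summit $o$, and let $j_o$ maximize $X_{oj}$. Outside an event of probability $O(n^{-6})$, we have $X_{oj_o}\ge5q$. Given $(X_{oj})_j$, the average at $j_o$, apart from $e(j_o)$, is Gaussian with mean $X_{oj_o}/25$ and variance at most 2. So $j_o$ is discarded with probability $\lesssim n^{-1/400}$. The probability that some $j_o$ is discarded is $\lesssim n^{\theta-1/400}=n^{-24\theta}$.

For the remaining rounds, run a finite-armed bandit algorithm on the summits and on the tips of the kept levers. For $K$ arms with gaps $\Delta_i$ and unit-variance Gaussian noise, UCB has regret at most $8\sqrt{KT\log T}+3\sum_i\Delta_i$ [21, Theorem 7.2]. Here $\mathbb EK\lesssim n^{1-24\theta}$ and $K\lesssim n^{1+\theta}$. The expected regret against the best arm is therefore $\lesssim qn^{2-17\theta}$.

On $\mathcal A$, the best arm is within $2n^{-4}$ of $f^*$ if every $j_o$ is kept, and within $O(q/n)$ of $f^*$ in any case. By Cauchy–Schwarz, $\mathcal A^c$ contributes $\lesssim Tqn^{-3}$. Altogether,

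$$R_T^*\lesssim q\,n^{2-17\theta}.\tag{4.1}$$

*Step 2: GP-TS avoids the levers.* Let $\Gamma_0=\{x:\sum_j\varphi_j(x)\le1/n\}$. On $\mathcal A$, we have $F\le\xi_{o^*}-q/n$ outside $\Gamma_0$, so all maximizers of $f$ lie in $\Gamma_0$. Each $f_t$ has the law of $f$. Hence GP-TS stays in $\Gamma_0$ with probability $1-O(Tn^{-6})$.

We use the following consequence of Pinsker's inequality. Suppose that two objectives differ by at most $\gamma$ on a set $B$ and agree at all other points that a policy can query. Stop the policy at its $N$-th query in $B$, or at time $T$ if that comes first. Then the two laws of its history satisfy

$$d_{\rm TV}\le\gamma\sqrt{N/\lambda}.\tag{4.2}$$

Modify GP-TS by redirecting any query outside $\Gamma_0$ to a summit, and run it on $F$ instead of $f$. By (4.2), applied conditionally on $(F,e)$, the modified run can be coupled to agree with the original with probability $1-o(1)$. It remains to study a policy that observes $F$ and is confined to $\Gamma_0$.

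*Step 3: such a policy misses the best tips.* Let $V_j=(\xi_j,(\zeta_{oj})_o)$ and $H=5q\sqrt{2(1-\theta)}$. Call $j$ *good* if $\|V_j\|_\infty\le4q$ and $\max_oX_{oj}\ge H$. This has probability $p\le2n^{2\theta-1}$.

Let $N=\lceil n^{2-6\theta}\rceil$, and let $\mathcal B_j$ be the event that at least $N$ queries fall in $\{\varphi_j>0\}$. These sets are disjoint, so $\sum_j\mathbb P(\mathcal B_j)\le T/N$.

Changing $V_j$ within the box $\|V_j\|_\infty\le4q$ changes $F$ only on $\{\varphi_j>0\}$, and by at most $50q/n$ on $\Gamma_0$. By (4.2), $\mathbb P(\mathcal B_j\mid V_j)$ varies by $O(qn^{-3\theta})$ over this box, which has probability at least $1/2$. Therefore

$$\sum_j\mathbb P(\mathcal B_j,\ j\text{ good})\lesssim p\,\big(T/N+qn^{1-3\theta}\big)=o(1).$$

With probability $1-o(1)$, there are at most $n^{3\theta}$ good levers, and $\mathcal B_j$ fails for all of them. In that case at least $T/2$ queries avoid the sets $\{\varphi_j>0\}$ with $j$ good.

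Also with probability $1-o(1)$, the event $\mathcal A$ holds, $\xi_{o^*}\le7q\le H$, and $\max_jX_{o^*j}\ge H+2$. Each of those $T/2$ queries then satisfies

$$F(x_t)\le(1-1/n)\,\xi_{o^*}+H/n\le\max F-2/n.$$

Its regret for $f$ is at least $1/n$. Thus $R_T^{\rm TS}\ge T/(3n)$ for large $n$. Together with (4.1), this gives $R_T^{\rm TS}/R_T^*\ge n^{6\theta}\ge T^{2\theta}$ for large $n$. ∎

## 5 Conclusions

Thompson sampling is Bayes-optimal up to logarithmic factors on all networks exactly when the Whittle–Matérn prior has $\alpha\le1/2$. In that range, which includes the Markov case $\alpha=1/2$, planning ahead can gain at most a polylogarithmic factor. Above it, querying locations known to be suboptimal can gain a power of the horizon.

Our results concern cumulative regret under a correctly specified prior, and we have not optimized the exponents $9$ and $1/5000$. The networks of Section 4 have vertices of very large degree, so Theorem 4.2 does not contradict the good performance reported in [1] for $\alpha=1$. We do not know whether the threshold is the same for planar networks of bounded degree, or whether the additive term in Theorem 3.1 can be removed.

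## References

1. W. Li, D. Sanz-Alonso and R. Yang, *Bayesian optimization on networks*, arXiv:2510.27643, 2025.
2. D. Bolin, A. B. Simas and J. Wallin, *Gaussian Whittle–Matérn fields on metric graphs*, Bernoulli, 30 (2024).
3. N. Srinivas, A. Krause, S. Kakade and M. Seeger, *Gaussian process optimization in the bandit setting: no regret and experimental design*, ICML, 2010.
4. D. Russo and B. Van Roy, *Learning to optimize via posterior sampling*, Math. Oper. Res., 39 (2014).
5. C. Ma and J. Scarlett, *A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits*, arXiv:2610.11082, 2026.
6. Z. Wang, V. Y. F. Tan and J. Scarlett, *Tight regret bounds for noisy optimization of a Brownian motion*, IEEE Trans. Signal Process., 70 (2022).
7. J. Scarlett, *Tight regret bounds for Bayesian optimization in one dimension*, ICML, 2018.
8. S. Iwazaki, *Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization*, NeurIPS, 2025.
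9. Y. Zheng, *Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients*, arXiv:2612.11358, 2026.
10. D. Golovin and A. Krause, *Adaptive submodularity: theory and applications in active learning and stochastic optimization*, J. Artif. Intell. Res., 42 (2011).
11. M. Wüthrich, B. Schölkopf and A. Krause, *Regret bounds for Gaussian-process optimization in large domains*, NeurIPS, 2021.
12. M. Sellke and G. Valiant, *Thompson sampling is 2-competitive for mistakes*, arXiv:2607.12389, 2026.
13. S. Guha and K. Munagala, *Stochastic regret minimization via Thompson sampling*, COLT, 2014.
14. D. Russo and B. Van Roy, *Learning to optimize via information-directed sampling*, Oper. Res., 66 (2018).
15. J. T. Wilson, V. Borovitskiy, A. Terenin, P. Mostowsky and M. P. Deisenroth, *Pathwise conditioning of Gaussian processes*, J. Mach. Learn. Res., 22 (2021).
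16. S. Chatterjee, *Superconcentration and Related Topics*, Springer, 2014.
17. M. Fukushima, Y. Oshima and M. Takeda, *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed., De Gruyter, 2011.
18. Y. Ma, R. Garnett and J. Schneider, *$\Sigma$-optimality for active learning on Gaussian random fields*, NeurIPS, 2013.
19. S. Kwapień and A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Math., 34 (1970).
20. D. Sanz-Alonso and R. Yang, *The SPDE approach to Matérn fields: graph representations*, Statist. Sci., 37 (2022).
21. T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.
22. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

## Appendix A: Thompson Sampling under the Maximum Principle

In this appendix, $f$ is a centered GP with continuous paths on a compact metric space $\mathcal X$ with at least two points. We keep the notation of Section 2. Let $Z\subset\mathcal X$ be a finite set satisfying (2.5), and put

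$$L=\log(8|Z|T),\qquad\ell=\sqrt{2L},\qquad S=\sqrt{D^2+\lambda}.$$

Since $f(x)-y_1$ has variance at most $S^2$, we have $\sigma_t\le S$ for all $t\ge1$.

**Theorem A.1.** *If $k$ satisfies the maximum principle, then GP-TS with (2.2) satisfies*

$$R_T^{\rm TS}\lesssim L^{15/2}\big(L\,R_T^*+\sqrt{\lambda T}\big).\tag{A.1}$$

*If in addition $\mathcal X$ is connected, then*

$$R_T^{\rm TS}\lesssim L^9\,R_T^*.\tag{A.2}$$

*Proof.* We use Lemmas A.2–A.6 below. Let $\pi$ be any policy, and write $R=R_T(\pi)$. Run $\pi$ and GP-TS on the same $f$, with independent noise and randomness. Let $z_1,\dots,z_T$ be the queries of $\pi$. Let $Y=z_I$, where $I$ is independent and uniform on $\{1,\dots,T\}$, so that $\mathbb E[f^*-f(Y)]=R/T$.

For $2\le t\le T$ and $1\le i\le T$, define:

- $a_t=\sigma_{t-1}(x_t)$;
- $u_t^2$, the amount by which $a_t^2$ drops when all observations of $\pi$ are added to $\mathcal D_{t-1}$;
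- $b_i$, the standard deviation of $f(z_i)$ given $\mathcal D_1$ and the first $i-1$ observations of $\pi$.

Let $A=\mathbb E\sum a_t$, $U=\mathbb E\sum u_t$ and $B=\mathbb E\sum b_i$.

*Step 1: $A$ controls the regret of GP-TS.* As in [4], the expected regret in round $t$ is $\mathbb E[\max f_t-\mu_{t-1}(x_t)]$. For $t\ge2$, apply (2.2), and apply Lemma A.2 to $f_t-\mu_{t-1}$. The first round costs $\mathbb Ef^*\le R$. Hence

$$R_T^{\rm TS}\lesssim R+\ell(A+S).\tag{A.3}$$

*Step 2: the regret of $\pi$ controls $B$.* For $i\ge2$, let $\bar y$ be the average of the first $i-1$ observations of $\pi$. Given the past of $\pi$ and $z_i$, the variable $f(z_i)$ is Gaussian with standard deviation at least $b_i$. Comparing both $f(z_i)$ and $\bar y$ with $f^*$, we get

$$\sqrt{2/\pi}\;\mathbb Eb_i\le\mathbb E|f(z_i)-\bar y|\le\mathbb E[f^*-f(z_i)]+\frac R{i-1}+\sqrt{\frac\lambda{i-1}}.$$

Moreover, $b_1\le S$, and $S\lesssim R+\sqrt\lambda$ by (2.1). Summing over $i$ gives

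$$B+S\lesssim LR+\sqrt{\lambda T}.\tag{A.4}$$

*Step 3: comparison of $A$ and $B$.* Let $\bar\sigma$ be the posterior standard deviation given $\mathcal D_{t-1}$ and all observations of $\pi$. Then

$$a_t\le u_t+\bar\sigma(x_t)\le u_t+s_{t-1}(x_t,Y)+b_I.$$

Lemma A.3 therefore gives $A\le B+CL(R+U+S)$. Next, apply Lemma A.5 to the kernel $k_1$ and the realized queries. For $0<\rho<1$, it gives

$$U\le\rho A+C\rho^{-4}L^2B+S.$$

Choose $\rho=c/L$ with $c$ small. Since $A\le TS$ is finite, we can absorb the term containing $\rho A$ and obtain $A\lesssim L^7B+L(R+S)$. Combining this with (A.3) and (A.4), and taking the infimum over $\pi$, proves (A.1).

If $\mathcal X$ is connected, Lemma A.6 shows that $\sqrt{\lambda T}\lesssim\sqrt L\,R_T^*$ or $TD\lesssim R_T^*$. In the first case, (A.2) follows from (A.1). In the second, Lemma A.2 gives $R_T^{\rm TS}\le2T\,\mathbb Ef^*\lesssim\ell TD\lesssim\ell R_T^*$. ∎

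The first lemma bounds a Gaussian process at a randomly selected point.

**Lemma A.2.** *Let $g_0$ be a centered GP whose kernel $k'$ is such that $k-k'$ is positive semidefinite. Let $g=g_0$, or $g=g_0-g_0(c)$ for a fixed $c\in\mathcal X$. Suppose that the standard deviation $v(x)$ of $g(x)$ is at most $V$, where $V\ge D$. Then every random point $X$ satisfies*

$$\mathbb Eg(X)\le\ell\,\big(\mathbb Ev(X)+2V/T\big).$$

*Proof.* In law, $f$ is the sum of $g_0$ and an independent centered process. By Jensen's inequality, (2.5) holds for $g$. In particular, $v([x])\le v(x)+\sqrt{\pi/2}\,D/T$. Now

$$g([X])\le\ell\,v([X])+\sum_{z\in Z}\big(g(z)-\ell v(z)\big)_+,$$

and the sum has mean at most $|Z|Ve^{-L}=V/(8T)$. The claim follows because $\ell\ge2$. ∎

The next lemma shows that if $\pi$ has small regret, then either GP-TS is already close to it, or the queries of $\pi$ are informative at $x_t$.

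**Lemma A.3.** *In the notation of the proof of Theorem A.1, for $t\ge2$,*

$$\mathbb E\,s_{t-1}(x_t,Y)\lesssim L\,\big(\mathbb Eu_t+(R+S)/T\big).$$

*Proof.* Condition on $\mathcal D_{t-1}$ throughout. Write $\mu=\mu_{t-1}$, $X=x_t$ and $f_t=\mu+g$. Let $\mathcal G$ consist of the history of $\pi$ and the index $I$. Then $(g,X)$ is independent of $\mathcal G$. In particular, $X$ and $Y$ are independent.

We first construct a copy of $f$ on which $X$ and $Y$ can be compared. Let $\bar\mu$ and $\bar k$ be the posterior mean and kernel given $\mathcal G$. Treating the $z_i$ as fixed, let $P$ be the kriging predictor of $g$ from the values $g(z_i)$, perturbed by fresh $\mathcal N(0,\lambda)$ noise. Given $\mathcal G$, the processes $P$ and $g-P$ are centered Gaussian with kernels $k_{t-1}-\bar k$ and $\bar k$. Set

$$\tilde f=\bar\mu+g-P.$$

Then $(\tilde f,\mathcal G)$ has the same law as $(f,\mathcal G)$. Let $r_X=\mathbb E[\max\tilde f-\tilde f(X)]$, and define $r_Y$ in the same way. We have $r_Y=\mathbb E[f^*-f(Y)]$. By independence, $\mathbb E\bar\mu(X)=\mathbb E\mu(X)$, and so

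$$r_X=\mathbb E[\max f_t-f_t(X)]+\mathbb EP(X).$$

Put $\delta=2S/T$. Lemma A.2, applied given $\mathcal G$, yields $\mathbb EP(X)\le\ell(\mathbb Eu_t+\delta)$.

We now show that independent near-maximizers must be close. Let $\Delta=\mathbb Es_{t-1}(X,Y)$ and $\tilde g=\tilde f-\mu$. For each fixed $c$, Lemma A.2 gives $\mathbb E\tilde g(X)\le\ell(\mathbb Es_{t-1}(X,c)+\delta)$. Averaging $c$ over the law of $Y$ and using independence, we get $\mathbb E\tilde g(X)\le\ell(\Delta+\delta)$. The same bound holds for $\mathbb E\tilde g(Y)$.

Let $g'$ be a fresh copy of $g$, and let $\vartheta=1/(6\ell)$. The process

$$f'=\mu+\sqrt{1-\vartheta^2}\,\tilde g+\vartheta g'$$

has the law of $f$. Let $W$ be whichever of $X$ and $Y$ has the larger value of $g'$. Given everything except $g'$, each choice has probability $1/2$. Also $\mathbb Eg'(W)=\Delta/\sqrt{2\pi}\ge\Delta/3$. Since $1-\sqrt{1-\vartheta^2}\le\vartheta^2$,

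$$0\ge\mathbb Ef'(W)-\mathbb Ef^*\ge-\frac{r_X+r_Y}2-\vartheta^2\ell(\Delta+\delta)+\frac{\vartheta\Delta}3.$$

This rearranges to $\Delta\le18\ell(r_X+r_Y)+\delta$. Average over $\mathcal D_{t-1}$ and use (2.2). ∎

The next two lemmas concern deterministic sequences $(x_t)$ and $(z_i)_{i\le n}$, observed with independent $\mathcal N(0,\lambda)$ errors. Let $a_t^2$ be the variance of $f(x_t)$ given the earlier $x$-observations. Let $b_i^2$ be the variance of $f(z_i)$ given the earlier $z$-observations. Let $u_t^2$ be the drop in $a_t^2$ when all $z$-observations are added.

**Lemma A.4.** *If the kernel satisfies the maximum principle, then*

$$\sum_t\frac{u_t^2}{a_t^2+\lambda}\le\sum_i\log\Big(1+\frac{b_i^2}\lambda\Big),\tag{A.5}$$

$$\sum_t\frac{u_t^4}{a_t^4}\,\frac\lambda{a_t^2+\lambda}\le n,\tag{A.6}$$

$$\sum_t\frac{u_t^4}{a_t^2+\lambda}\lesssim\log^2(2n)\sum_ib_i^2.\tag{A.7}$$

*If the $z$-observations have noise variance $\lambda'$, and $u_t$ and $b_i$ are computed accordingly, then (A.5) holds with $\lambda'$ on the right.*

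*Proof.* By the chain rule, the mutual information between the two sets of observations is

$$-\frac12\sum_t\log\Big(1-\frac{u_t^2}{a_t^2+\lambda}\Big).$$

It is at most the information between $f$ and the $z$-observations, which is $\frac12\sum_i\log(1+b_i^2/\lambda')$. This proves (A.5).

Let $e_t$ be the error in predicting $f(x_t)$ from the earlier $x$-observations. Add all $z$-observations, and let $w_{ti}$ be the weight of the $i$-th one in the new predictor. Since $e_t$ is orthogonal to the earlier $x$-observations,

$$u_t^2=\sum_iw_{ti}\operatorname{Cov}\big(e_t,f(z_i)\big),\qquad w_{ti}\ge0,\qquad h_t:=\sum_iw_{ti}\le1.\tag{A.8}$$

*Proof of (A.6).* By (2.4), each covariance in (A.8) is at most $a_t^2$. Hence $h_t\ge u_t^2/a_t^2$.

Let $\Sigma=\sum_if(z_i)$. Its variance given the $z$-observations is at most $n\lambda$. Now reveal the $x$-observations in order. Just before the $t$-th one, the posterior covariance of $f(x_t)$ and $f(z_i)$ is $\lambda w_{ti}$. That observation therefore lowers the variance of $\Sigma$ by at least $\lambda^2h_t^2/(a_t^2+\lambda)$. These decrements sum to at most $n\lambda$, which gives (A.6).

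*Proof of (A.7).* Delete repeated $z_i$ and make the $z$-observations noiseless. This can only increase $u_t$ and decrease $b_i$, and (A.8) remains valid. By the maximum principle,

$$f(z_j)=\sum_{i<j}P_{ji}f(z_i)+b_j\xi_j,$$

where the $\xi_j$ are orthonormal, $P_{ji}\ge0$ and $\sum_iP_{ji}\le1$. Thus $f(z_j)=\sum_iM_{ji}b_i\xi_i$, with $M=(I-P)^{-1}$.

Form a random forest on $\{1,\dots,n\}$ as follows. Independently for each $j$, choose $i<j$ as its parent with probability $P_{ji}$, and make $j$ a root with the remaining probability. Let $\mathcal I_i$ consist of $i$ and its descendants. Expanding $M=\sum_rP^r$ shows that $M_{ji}=\mathbb P(j\in\mathcal I_i)$. Independently of the forest, let $J_t=j$ with probability $w_{tj}$, and $J_t=0$ otherwise.

The innovations $(e_t+\varepsilon_t)/\sqrt{a_t^2+\lambda}$ are orthonormal. Their covariances $K_{ti}$ with the $\xi_i$ therefore form a matrix of operator norm at most 1. Identity (A.8) becomes

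$$\frac{u_t^2}{\sqrt{a_t^2+\lambda}}=\mathbb E\sum_i\mathbf 1\{J_t\in\mathcal I_i\}\,K_{ti}\,b_i.\tag{A.9}$$

Fix the forest and the $J_t$, and relabel the forest in depth-first order. Each $\mathcal I_i$ becomes an interval. It is a disjoint union of dyadic intervals, with at most two of each length. So the matrix $(\mathbf 1\{J_t\in\mathcal I_i\}K_{ti})$ is a sum of at most $2(1+\log_2n)$ matrices $(\mathbf 1\{J_t\in\mathcal I_i'\}K_{ti})$. In each of these, the nonempty $\mathcal I_i'$ are dyadic intervals of one common length.

Such intervals are equal or disjoint. After permuting rows and columns, each summand is therefore block diagonal, with blocks that are submatrices of $K$. Its norm is at most 1. Hence the vector in (A.9) has Euclidean norm at most $2(1+\log_2n)(\sum_ib_i^2)^{1/2}$, which is (A.7). ∎

We combine these inequalities scale by scale to obtain a bound that does not involve $\lambda$.

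**Lemma A.5.** *Suppose that the kernel satisfies the maximum principle and is bounded by $S^2$, and that both sequences have length at most $T$. Then, for $0<\rho<1$,*

$$\sum_tu_t\le\rho\sum_ta_t+C\rho^{-4}\log^2(2T)\sum_ib_i+S.$$

*Proof.* We have $u_t\le a_t$. The indices with $u_t\le\rho a_t$ or $a_t\le S/T$ are covered by the first and last terms. Group the others into sets $\mathcal T_\eta$ on which $\eta<a_t\le2\eta$, where $\eta\ge S/(2T)$ ranges over powers of two. We claim that

$$|\mathcal T_\eta|\lesssim\rho^{-4}\log^2(2T)\sum_i\min\{1,b_i^2/\eta^2\}.\tag{A.10}$$

This proves the lemma, because $u_t\le2\eta$ on $\mathcal T_\eta$ and $\sum_\eta\min\{\eta,b^2/\eta\}\le4b$.

Fix $\eta$. Call $z_i$ *coarse* if $b_i>\eta$ and *fine* otherwise. Let $n_c$ be the number of coarse points, and let $\beta$ be the sum of $b_i^2$ over the fine points.

Write $u_t^2=p_t^2+q_t^2$, where $p_t^2$ is the drop caused by the coarse observations and $q_t^2$ is the further drop caused by the fine ones. Each $t\in\mathcal T_\eta$ has $p_t^2\ge\rho^2a_t^2/2$ (*type one*) or $q_t^2\ge\rho^2a_t^2/2$ (*type two*).

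For type one, we apply Lemma A.4 to the coarse points. For type two, we apply it to the fine points, using the posterior kernel given the coarse observations. That conditioning only decreases $a_t$ and $b_i$, so (A.5) and (A.7) hold for $q_t$ with the original $a_t$ and $b_i$.

*Case $\eta^2\le\lambda$.* Here $a_t^2+\lambda\le5\lambda$.

- A type one index contributes at least $\rho^4/20$ to (A.6). There are at most $20\rho^{-4}n_c$ of them.
- A type two index contributes at least $\rho^2\eta^2/(10\lambda)$ to (A.5), whose right side is at most $\beta/\lambda$. There are at most $10\rho^{-2}\beta/\eta^2$ of them.

*Case $\eta^2>\lambda$.* Here $a_t^2+\lambda\le2a_t^2$.

- Raise the noise variance of the coarse observations to $\lambda'=\lambda+\rho^2\eta^2/4$. The squared weights of the old predictor sum to at most 1, so its mean squared error grows by at most $\rho^2\eta^2/4$. A type one index thus retains a drop of at least $\rho^2a_t^2/4$, and contributes at least $\rho^2/8$ to (A.5). The right side is at most $n_c\log(1+S^2/\lambda')$. There are at most $8\rho^{-2}n_c\log(1+16T^2/\rho^2)$ such indices.
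- A type two index contributes at least $\rho^4\eta^2/8$ to (A.7). There are $\lesssim\rho^{-4}\log^2(2T)\,\beta/\eta^2$ of them.

These four counts give (A.10). ∎

The last lemma absorbs the additive term when the domain is connected.

**Lemma A.6.** *If $\mathcal X$ is connected and $k$ satisfies the maximum principle, then*

$$R_T^*\gtrsim\min\big\{TD,\sqrt{\lambda T/L}\big\}.$$

*Proof.* Let $\eta=\min\{D/2,\sqrt{\lambda/(TL)}\}$. For each $z\in Z$, the continuous function $s(z,\cdot)$ takes the value 0 and a value at least $D/2$. By connectedness, there is a point $z^+$ with $s(z,z^+)=\eta$. Put $g_z=f(z^+)-f(z)$.

Under any posterior, (2.4) shows that $\operatorname{Cov}(g_z,f(z^+))$ and $-\operatorname{Cov}(g_z,f(z))$ are nonnegative. Their sum is $\operatorname{Var}g_z\le\eta^2$. Regressing $f(x)$ on $f(z)$ and $f(z^+)$, and using the maximum principle, gives $|\operatorname{Cov}(g_z,f(x))|\le\eta^2$ for every $x$.

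Under any policy, one observation therefore lowers the variance of $g_z$ by at most $\eta^4/\lambda\le\eta^2/(TL)$. It moves the posterior mean $m_z$ of $g_z$ by a conditionally centered Gaussian whose variance equals that decrement. So, before any round $t\le T$, the posterior variance of $g_z$ is at least $\eta^2/2$, and $m_z$ is sub-Gaussian with variance proxy $\eta^2/L$. It follows that $\mathbb E\max_z|m_z|\le\sqrt2\,\eta$.

We have $f^*-f([x_t])\ge(g_{[x_t]})_+$. By (2.5) and Jensen's inequality, with $\xi\sim\mathcal N(0,1)$,

$$\mathbb E[f^*-f(x_t)]\ge\eta\,\mathbb E\big(\xi/\sqrt2-\sqrt2\big)_+-D/T.$$

Summing over $t$ gives $T\eta\lesssim R_T^*+D$, and (2.1) completes the proof. ∎

## Appendix B: Proofs of Technical Lemmas

*Proof of Lemma 2.2.* The reproducing kernel Hilbert space of $k$ has norm $\|u\|_k=\tau\|\mathcal L^\alpha u\|$. It contains $H^1(\Gamma)$, so $k$ is strictly positive definite.

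We claim that truncating $u$ to $[0,1]$ does not increase $\|u\|_k$. For $\alpha=1/2$, this is clear from $\|\mathcal L^{1/2}u\|^2=\kappa^2\|u\|^2+\|u'\|^2$. For $\alpha<1/2$, the spectral theorem gives

$$\|\mathcal L^\alpha u\|^2=c_\alpha\int_0^\infty\langle u,u-e^{-r\mathcal L}u\rangle\,r^{-1-2\alpha}\,dr,\qquad c_\alpha>0.$$

The Kirchhoff heat kernel $p_r$ is symmetric and nonnegative, and it integrates to 1. Hence

$$\langle u,u-e^{-r\mathcal L}u\rangle=(1-e^{-\kappa^2r})\|u\|^2+\frac{e^{-\kappa^2r}}2\iint p_r(x,x')\big(u(x)-u(x')\big)^2\,dx\,dx'.$$

Truncation increases neither term, which proves the claim.

With noise variances $\lambda_i$, the posterior mean is the unique minimizer of $\|u\|_k^2+\sum_i(y_i-u(z_i))^2/\lambda_i$. Terms with $\lambda_i=0$ are read as constraints. If all $y_i\in[0,1]$, truncation preserves the constraints and does not increase this functional. The minimizer therefore takes values in $[0,1]$. Taking $y$ to be a coordinate vector gives $w_i\ge0$, and taking $y=(1,\dots,1)$ gives $\sum_iw_i\le1$. ∎

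*Proof of Lemma 2.3.* Rescale $f$ and the lengths so that $\tau=1$ and $\max\{\kappa,1/|\Gamma|\}=1$. Then $\kappa\le1$ and $1\le|\Gamma|\le\Lambda$.

A function $u\in H^1(\Gamma)$ with mean zero vanishes somewhere. Integration along paths gives

$$\|u\|\le|\Gamma|\,\|u'\|,\qquad\|u\|_\infty^2\le2\|u\|\,\|u'\|,\qquad|u(x)-u(x')|^2\le d(x,x')\|u'\|^2.$$

By the first bound, all nonconstant eigenfunctions of $\mathcal L$ have eigenvalue at least 1. Apply the other two bounds to the span of those with eigenvalue in $[4^j,4^{j+1})$, for $j\ge0$. Summing over that block,

$$\sum_i\big(\psi_i(x)-\psi_i(x')\big)^2\lesssim2^j\min\{1,2^jd(x,x')\}.$$

Put $\gamma=2\alpha-1/2$. Then

$$s(x,x')^2\lesssim d(x,x')^\gamma\sum_{j\ge0}2^{j(1+\gamma-4\alpha)}\lesssim d(x,x')^\gamma.$$

Some edge has length at least $1/\Lambda$. Let $u$ be a tent of height 1 on an interval of that length, minus its mean. Then $\|u\|_k^2\le\|u\|^2+\|u'\|^2\le5\Lambda$. The reproducing property gives $1\le D\|u\|_k$, so $D\ge(5\Lambda)^{-1/2}$.

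For $h\le1$, partition $\Gamma$ into at most $2\Lambda/h$ intervals of length at most $h$. Let $[x]$ be the midpoint of the interval containing $x$. Dudley's bound and Gaussian concentration [22] give

$$\mathbb E\sup_x|f(x)-f([x])|\lesssim h^{\gamma/2}\sqrt{\log(2\Lambda/h)}.$$

It suffices to take $h=c_\alpha(\Lambda T)^{-4/\gamma}$ with $c_\alpha$ small. ∎

*Proof of Lemma 4.1.* Let $\beta=\min\{\alpha,1\}$ and $h(\nu)=\nu(1+\nu)^{-\alpha}$. Set

$$M=n^{25},\qquad\omega=M^{2/(2\beta-1)},\qquad K=\frac{24\,\omega}{n^2M\,h(\omega)^2}.$$

Since $h(\omega)^2/\omega\le M^{-2}$, we have $K\ge M/n^2$. Given the link length $a$, put $r=Ka$ and $m=\tau^{-2}=M/a$.

Stems have length $r-\frac an(1-\frac1n)$. Flowers have mass $m$ at levers, $\theta m/18$ at summits and $m'=1/(\omega r)$ at tips. Each consists of the smallest possible number of equal loops of length at most $a$. Choose $a=n^{-C_\alpha}$ so small that

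$$\omega r^{3/2}\le\sqrt a,\qquad\omega r^2\le1/M,\qquad m\,r^{4\beta-1}\le1/M.\tag{B.1}$$

The last condition can be met because $\beta>1/2$. All parameters are polynomial in $n$, so $\log\Lambda\lesssim\log n$.

*Step 1: interpolation.* Removing the levers, summits and tips splits $\Gamma$ into loops and *tripods*, where a tripod is a link together with its stem. Each piece has length at most $2r$. Let $\Pi u$ agree with $u$ at the removed vertices and be harmonic on each piece.

On a piece, $w=u-\Pi u$ satisfies $\|w\|_\infty\le\sqrt{2r}\,\|w'\|$ and $\|w'\|\le\|u'\|$. For $u$ in the domain of $\mathcal L$, it also satisfies $\|w'\|^2=-\langle w,u''\rangle$. Therefore

$$|(u-\Pi u)(x)|\lesssim\min\big\{r^{1/2}\|\mathcal L^{1/2}u\|,\ r^{3/2}\|\mathcal Lu\|\big\}.$$

By duality, the numbers $c_i=(\psi_i-\Pi\psi_i)(x)$ satisfy $\sum c_i^2(1+\nu_i)^{-1}\lesssim r$ and $\sum c_i^2(1+\nu_i)^{-2}\lesssim r^3$. Hölder's inequality and (B.1) give

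$$\operatorname{Var}(f-\Pi f)(x)\lesssim m\,r^{4\beta-1}\le1/M.\tag{B.2}$$

Let $\tilde\varphi_{oj}$ be harmonic on each piece, equal to 1 at the tip $(o,j)$, and equal to 0 at the other removed vertices. Then $\|\tilde\varphi_{oj}-\varphi_{oj}\|_\infty\le1/K$. Within the tripod, the effective resistance from the tip to $\{o,j\}$ is $r$. Hence

$$\Pi u=\sum_vu(v)\varphi_v+\sum_{o,j}(J_{oj}u)\,\tilde\varphi_{oj},$$

where

$$J_{oj}u:=u(\text{tip})-\Big(1-\frac1n\Big)u(o)-\frac{u(j)}n=r\langle u',\tilde\varphi_{oj}'\rangle.$$

*Step 2: levers and summits.* Let $\chi_v$ be the indicator of the flower at $v$, and let $m_v$ be its mass. Define $\xi_v=\sqrt m\,\mathcal W(\chi_v)/m_v$, which has the required variance. The average of $f$ over this flower is $\sqrt m\,\mathcal W(\mathcal L^{-\alpha}\chi_v)/m_v$. By (B.2), it differs from $f(v)$ by a variable of variance $\lesssim1/M$.

Since $(1-(1+\nu)^{-\alpha})^2\le\min\{1,\alpha\nu\}$,

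$$\|(\mathcal L^{-\alpha}-I)\chi_v\|\le\sqrt\alpha\,\|\varphi_v'\|+\|\varphi_v-\chi_v\|\lesssim\sqrt{n/a}.$$

Here we used $\|\varphi_v-\chi_v\|^2\le n(2r+m')\lesssim n/a$. Thus $\operatorname{Var}(f(v)-\xi_v)\lesssim n/M$.

*Step 3: tips.* Fix $(o,j)$ and drop the subscripts. We show that $\tilde\varphi$ is nearly an eigenfunction of $-\Delta$ with eigenvalue $\omega$. For $u\in H^1(\Gamma)$, let $\bar u$ be its average over the flower at the tip. Then

$$r\langle u',\tilde\varphi'\rangle-r\omega\langle u,\tilde\varphi\rangle=\big(u(\text{tip})-\bar u\big)-\Big(1-\frac1n\Big)u(o)-\frac{u(j)}n-r\omega\int_{\rm tripod}u\tilde\varphi.$$

The first term is at most $\sqrt a\,\|u'\|$ in absolute value. For $v\in\{o,j\}$, we have $|u(v)|\le\sqrt a\,\|u'\|+m_v^{-1/2}\|u\|$. The last term is $\lesssim\sqrt a\,\|u\|$ by (B.1). The whole expression is thus $\lesssim\sqrt a\,\|\mathcal L^{1/2}u\|$. By duality,

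$$r^2\sum_i\frac{(\nu_i-\omega)^2}{1+\nu_i}\langle\tilde\varphi,\psi_i\rangle^2\lesssim a.\tag{B.3}$$

For all $\nu\ge0$, we also have

$$(1+\nu)\,|h(\nu)-h(\omega)|^2\lesssim\omega^{1-2\beta}(\nu-\omega)^2.\tag{B.4}$$

This follows from $|h'(\nu)|\lesssim(1+\nu)^{-\beta}$ on $[\omega/2,2\omega]$, and from $h(\nu)\le(1+\nu)^{1-\beta}$ elsewhere.

Since $J\psi_i=r\nu_i\langle\psi_i,\tilde\varphi\rangle$, we have $Jf=\sqrt m\,r\,\mathcal W(h(-\Delta)\tilde\varphi)$. By (B.3) and (B.4), this differs from $\sqrt m\,r\,h(\omega)\mathcal W(\tilde\varphi)$ by a variable of variance $\lesssim ma\,\omega^{1-2\beta}=1/M$.

Let $\chi$ be the indicator of the flower at the tip, and set $\zeta=\mathcal W(\chi)/\sqrt{m'}$. The choice of $K$ gives $\sqrt m\,r\,h(\omega)\mathcal W(\chi)=\sqrt{24}\,\zeta/n$. Replacing $\tilde\varphi$ by $\chi$ introduces an error of variance $\lesssim r/m'=\omega r^2\le1/M$. Hence $\operatorname{Var}(Jf-\sqrt{24}\,\zeta/n)\lesssim1/M$.

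*Step 4: conclusion.* The $\xi_v$ and $\zeta_{oj}$ are independent because the flowers are disjoint. At any point, at most two of the $\varphi_v$ and one of the $\tilde\varphi_{oj}$ are nonzero. Steps 1–3 therefore give $\operatorname{Var}e(x)\lesssim n/M=n^{-24}$, uniformly in $x$.

Since $\alpha>1/2$, we have $s(x,x')^2\le m\,d(x,x')$. The functions $\varphi_v$ and $\varphi_{oj}$ are Lipschitz with constants polynomial in $n$. So $\operatorname{Var}(e(x)-e(x'))\le n^{C_\alpha}d(x,x')$. The network has polynomial length and polynomially many edges, and Dudley's bound gives $\mathbb E\|e\|_\infty\lesssim n^{-12}\sqrt{\log n}$. This is at most $n^{-10}$ for large $n$. ∎
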